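# Stochastic control and non-equilibrium thermodynamics: the minimum work under partial actuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider overdamped stochastic systems in which a time-varying potential acts on only some of the coordinates, the others being governed by a fixed quadratic energy. We determine the infimum of the average work needed to pass between two zero-mean Gaussian states in a finite time $t_f$, the final state being reached to arbitrary accuracy. The potential need not be quadratic. It may involve auxiliary Brownian coordinates, which start in equilibrium and whose work is counted. The infimum is a free energy difference plus the value of an explicit convex covariance control problem. When all coordinates are actuated, we recover the Wasserstein formula of Chen, Georgiou and Tannenbaum. Otherwise that formula is only a lower bound, and it can have the wrong order. For one trapped coordinate coupled controllably to $m$ stable bath modes, we show that the least dissipation between distinct Gibbs states grows like $t_f^{-(2m+1)}$ as $t_f\to0$, and we compute the constant.

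## I. Introduction

The second law bounds the work spent in an isothermal transition by the change in free energy. Finite-time thermodynamics asks how much more must be spent when there is a deadline. For overdamped systems the answer comes from optimal mass transport [2]–[4]. In the multivariable Gaussian setting, Chen, Georgiou and Tannenbaum [1] proved that
$$\mathbb W_{\min}=\Delta\mathbb F+\frac1{t_f}W_2(\rho_0,\rho_f)^2. \tag{1}$$
Their optimal protocol prescribes every entry of the stiffness matrix, and they point to constrained Hamiltonians as a direction for further work. The most common constraint is that some coordinates cannot be touched. An optical trap, for instance, pulls on a bead but not on the viscoelastic fluid around it. Our goal is to find what replaces (1) in this situation.

Specifically, let the state be $z=(x,y)\in\mathbb R^d\times\mathbb R^m$, with $d\ge1$, $m\geq0$ and $n=d+m$. The Hamiltonian is
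$$\mathbf H=U(t,x,a)+\mathbf H_b(z),\qquad \mathbf H_b(z)=\tfrac12y'Ky-x'Cy. \tag{2}$$
The matrices $K=K'$ and $C$ are fixed, and only $U$ is controlled. The vector $a$ collects any auxiliary particles that the controller wishes to bring in. They share the heat bath, of temperature $T$ (we set $k_B=1$), and do not interact with $y$. Thus
$$\begin{aligned}dx&=(-\nabla_xU+Cy)\,dt+\sqrt{2T}\,dw_x,\\ dy&=(C'x-Ky)\,dt+\sqrt{2T}\,dw_y,\\ da&=-\nabla_aU\,dt+\sqrt{2T}\,dw_a.\end{aligned} \tag{3}$$

From a controls perspective, (3) poses a covariance control problem with dynamic output feedback, in which the controller is itself a thermodynamic system. It can store information about $y$ in $a$, and it pays for whatever it does with that information. Our main result, Theorem 3, gives the exact minimum work between zero-mean Gaussian states, for arbitrary $K$, $C$ and $t_f$. The lower bound holds with or without auxiliary coordinates. To approach it we use $2n$ of them, and an example shows that they cannot be dropped in general.

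Formula (1) is known for non-Gaussian marginals [3], [4], and there are transport bounds for subsystems and Maxwell demons [5], [6]. These results do not give the optimum when the force on $y$ is prescribed. Constrained protocols have been studied through bounds without a deadline [7], slow driving [8], optimality conditions for parametrized potentials [9], and time-scale separation [10]. Closest to our model are the optimal protocols for translating a harmonic trap in a bath with memory [11], [12]. There the problem reduces to steering the mean, and the covariance is not controlled. To our knowledge, the exact finite-time minimum for (2)–(3) has not been determined before.

Several of our tools are borrowed. Kalman filtering enters the analysis of demons in [13] and output-feedback covariance steering in [14]. We use the backward information filter of two-filter smoothing [15], and our convexification is in the spirit of [16]. The protocol combines reversible writing and erasure of memory [17], [18] with the suppression of diffusion by periodic barriers [19]. The main new step is to measure the controller's knowledge of $y$ by a smoothing error instead of a filtering error. This gives an exact identity for the work of every protocol, and it makes the problem convex.

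The paper is organized as follows. Section II fixes the setting. Section III states the main theorem and proves convexity. Section IV proves the lower bound, and Section V shows that it is sharp. Section VI gives explicit bounds and two case studies.

## II. Preliminaries

A prime denotes transposition, $\operatorname{sy}(M)=M+M'$, and $h$ is differential entropy. We write $q=(x,a)$ for the actuated coordinates, and
$$B_x=\begin{bmatrix}I_d\\0\end{bmatrix},\qquad B_y=\begin{bmatrix}0\\I_m\end{bmatrix},\qquad A=\begin{bmatrix}0&C/2\\C'&-K\end{bmatrix}.$$

### A. Stochastic thermodynamics

Fix symmetric $d\times d$ matrices $Q_0,Q_f$, and let $\rho_i=\mathcal N(0,\Sigma_i)$ with $\Sigma_i\succ0$ for $i\in\{0,f\}$. A *protocol* is a choice of $k=\dim a\ge0$, of $\kappa>0$, and of a potential $U$ with two properties.

- The interval $[0,t_f]$ splits into finitely many pieces. On the closure of each, $U$ is smooth, and every $q$-derivative of $U$ and $\partial_tU$ of order at least two is bounded.
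- $U(0^-,q)=\frac12x'Q_0x+\frac\kappa2|a|^2$ and $U(t_f^+,q)=\frac12x'Q_fx+\frac\kappa2|a|^2$.

Initially $z\sim\rho_0$ and, independently, $a\sim\mathcal N(0,T\kappa^{-1}I)$. The average work $\mathbb W$ is $\int_0^{t_f}\mathbb E\,\partial_tU\,dt$ plus the expected jumps of $U$, including those at $0$ and $t_f$. The free energy is $\mathbb F=\mathbb E\mathbf H-Th$. Up to a constant, the free energy of $x$ alone in a Gaussian state is
$$\mathbb G(Q,\Sigma)=\tfrac12\operatorname{tr}(Q\Sigma_{xx})-\tfrac T2\log\det\Sigma_{xx}.$$

**Lemma 1.** *Under any protocol, the density $\rho_t$ of $\xi=(q,y)$ is positive and smooth in $\xi$. For each multi-index $\alpha$, uniformly in $t$, the derivative $\partial^\alpha\rho_t$ has a Gaussian upper bound and $\partial^\alpha\rho_t/\rho_t$ has finite moments of all orders under $\rho_t$.*

*Proof.* Fix the noise path. The flow $\Phi_t$ of (3) is a diffeomorphism, and the derivatives of $\Phi_t^{\pm1}$ have deterministic bounds. Hence the conditional density $r_t$ of $\xi(t)$ given the noise satisfies
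$$|\partial^\alpha r_t|\le c_\alpha(1+|\Phi_t^{-1}|)^{|\alpha|}r_t.$$
Also $|\Phi_t^{-1}(\xi)|\ge c|\xi|-c_1(1+\sup|w|)$. Averaging over the noise gives smoothness and the Gaussian bounds. It also gives $|\partial^\alpha\rho_t/\rho_t|\le c_\alpha\mathbb E[(1+|\xi(0)|)^{|\alpha|}\mid\xi(t)]$, and the moment bounds follow from Jensen's inequality. $\square$

### B. Linear filtering

Let $\Pi_i=((\Sigma_i^{-1})_{yy})^{-1}$ be the conditional covariance of $y$ given $x$ under $\rho_i$. The Kalman filter that estimates $y$ from the path of $x$ has the Riccati operator
$$\operatorname{Ric}(\Pi)=-K\Pi-\Pi K+2TI-\tfrac1{2T}\Pi C'C\Pi. \tag{4}$$
The information about $y(t)$ carried by future observations is the solution of
$$\dot\Omega=K\Omega+\Omega K+2T\Omega^2-\tfrac1{2T}C'C,\qquad\Omega(t_f)=0. \tag{5}$$
This is a standard regulator Riccati equation. Its solution exists on $[0,t_f]$ and is positive semidefinite. We set $K_\Omega=K+2T\Omega$.

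## III. Regulation via a potential on part of the state

**Problem 2.** Determine
$$\mathbb W_{\min}=\lim_{\delta\downarrow0}\ \inf\{\mathbb W:\ W_2(\operatorname{law}z(t_f),\rho_f)\le\delta\}, \tag{6}$$
where the infimum is over all protocols and $\inf\emptyset=+\infty$.

The answer involves the following problem. The controls are $X\in L^2$ of size $d\times n$, $D\in L^2$ of size $d\times m$, and a symmetric $Y\in L^1$ of size $d\times d$. With $\hat\Sigma=\Sigma-B_y\Pi B_y'$, define
$$\mathbb J(\Sigma_0,\Sigma_f)=\inf\int_0^{t_f}\Big(\operatorname{tr}Y-\tfrac14\operatorname{tr}(C\hat\Sigma_{yy}C')\Big)dt \tag{7a}$$
subject to $\Sigma(0)=\Sigma_0$, $\Sigma(t_f)=\Sigma_f$, $\Pi(0)=\Pi_0$, and
$$\dot\Sigma=\operatorname{sy}\big(A\Sigma+B_x(X+DB_y')\big)+2TB_yB_y', \tag{7b}$$
$$\dot\Pi=\operatorname{Ric}(\Pi)+\tfrac2TD'D, \tag{7c}$$
$$\begin{bmatrix}Y&X\\X'&\hat\Sigma\end{bmatrix}\succeq0. \tag{7d}$$
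One should think of $\Pi$ as the covariance of the controller's error in estimating $y$, and of $\hat\Sigma$ as the covariance of its estimate of $z$.

**Theorem 3.**

*(i) Every protocol, with $\Sigma(t)=\mathbb E[z(t)z(t)']$, satisfies*
$$\mathbb W\ge\mathbb G(Q_f,\Sigma(t_f))-\mathbb G(Q_0,\Sigma_0)+\mathbb J(\Sigma_0,\Sigma(t_f)).$$

*(ii) The value of Problem 2 is*
$$\mathbb W_{\min}=\mathbb G(Q_f,\Sigma_f)-\mathbb G(Q_0,\Sigma_0)+\mathbb J(\Sigma_0,\Sigma_f). \tag{8}$$
*When finite, it is approached by protocols with $k=2n$ whose potentials are quadratic plus periodic functions of single coordinates. These protocols return $a$ to its initial law, independent of $z$, up to an arbitrarily small error in $W_2$.*

*(iii) Problem (7) is equivalent to the convex problem (9) below. Its value lies in $(-\infty,+\infty]$, is attained when finite, and is convex and lower semicontinuous in $\Sigma_f$.*

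The convex problem has controls $Z,G\in L^2$ and $V\in L^1$, of the same sizes as $X,D$ and $Y$. It is to minimize
$$c_0+\int_0^{t_f}\Big(\operatorname{tr}V-\tfrac14\operatorname{tr}(C\Sigma_{yy}C')\Big)dt, \tag{9a}$$
where $c_0=\frac T2\log\det(I+\Pi_0\Omega(0))+T^2\int_0^{t_f}\operatorname{tr}\Omega\,dt$. The constraints are $\Sigma(0)=\Sigma_0$, $\Sigma(t_f)=\Sigma_f$, $P(0)=(\Pi_0^{-1}+\Omega(0))^{-1}$, and
$$\dot\Sigma=\operatorname{sy}\big(A\Sigma+B_x(Z+GB_y')\big)+2TB_yB_y', \tag{9b}$$
$$\dot P=-K_\Omega P-PK_\Omega+2TI+\tfrac2TG'G, \tag{9c}$$
$$\begin{bmatrix}V&Z&G\Omega\\Z'&\Sigma-B_yPB_y'&B_yP\Omega\\\Omega G'&\Omega PB_y'&\Omega-\Omega P\Omega\end{bmatrix}\succeq0. \tag{9d}$$

We prove (iii) now. Part (i) is proved in Section IV, and (ii) is completed in Section V.

*Proof of (iii).* By variation of constants, $P(t)$ is positive definite and matrix convex in $G$. The matrix in (9d) is jointly affine in its variables and decreasing in $P$. Hence (9) is convex.

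*Equivalence.* Put $\Theta=\Omega-\Omega P\Omega$. The lower right $2\times2$ block of (9d) is continuous in $t$, so it is positive semidefinite for all $t$. From $\Theta\succeq0$ we get $P^{-1}\succeq\Omega$. If $P^{-1}\gamma=\Omega\gamma$, then $\Theta\gamma=0$, and positivity of the block forces $\gamma=P\Omega\gamma=0$. Thus $P^{-1}\succ\Omega$, and we may set
$$\Pi^{-1}=P^{-1}-\Omega,\quad D=GP^{-1}\Pi,\quad X=Z-G\Omega\Pi B_y',\quad Y=V-D\Theta D'. \tag{10}$$
Conversely, solutions of (7c) are positive definite, so (10) can be inverted.

We have $X+DB_y'=Z+GB_y'$, so (7b) and (9b) agree. Equation (9c) is equivalent to
$$\tfrac d{dt}P^{-1}=P^{-1}K_\Omega+K_\Omega P^{-1}-2TP^{-2}-\tfrac2TP^{-1}G'GP^{-1}.$$
Subtracting (5) gives the equation for $\Pi^{-1}$ that is equivalent to (7c).

Next, $D\Theta=G\Omega$, $\Pi\Theta=P\Omega$ and $P+\Pi\Theta\Pi=\Pi$. In (9d), subtract $D$ times the third block row from the first and $B_y\Pi$ times the third from the second, and do likewise for the columns. The result is the direct sum of the matrix in (7d) and $\Theta\succeq0$.

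Finally, (7c) and (9c) give
$$\tfrac T2\tfrac d{dt}\log\det(\Pi P^{-1})=T^2\operatorname{tr}\Omega-\tfrac14\operatorname{tr}(C\Pi C')+\operatorname{tr}(D\Theta D').$$
The left side integrates to $-\frac T2\log\det(I+\Pi_0\Omega(0))$. Hence the two costs coincide.

*Existence and semicontinuity.* Consider feasible points of (9) whose costs are bounded above and whose terminal values converge to $\Sigma_f$. Since $P(t_f)\preceq\Sigma_{yy}(t_f)$, equation (9c) bounds $G$ in $L^2$.

At each time, let $(u,z)$ be a Gaussian vector with second moments $V,Z,\Sigma$, and put $\beta=Az+B_xu$. By (9b),
$$\tfrac d{dt}\operatorname{tr}\Sigma=2\mathbb E[\beta'z]+2Tm,$$
$$\operatorname{tr}V-\tfrac14\operatorname{tr}(C\Sigma_{yy}C')=\mathbb E|\beta|^2+\tfrac d{dt}\mathbb E\mathbf H_b-T\operatorname{tr}K+\operatorname{tr}(C'G).$$
The second identity bounds the costs from below and bounds $\int\mathbb E|\beta|^2dt$. The first then bounds $\Sigma$ uniformly. Consequently $V$ is bounded in $L^1$ and $Z$ in $L^2$.

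By Mazur's lemma, convex combinations of the tails of the sequence have $(Z,G)$ converging in $L^2$ and almost everywhere. These combinations are feasible, and their $\Sigma$ and $P$ converge uniformly. For the limit, take the least $V(t)$ allowed by (9d), which is a generalized Schur complement. By Fatou's lemma, it exists almost everywhere and its cost does not exceed the lower limit of the costs. This proves attainment and lower semicontinuity. $\square$

**Remark 4.** For $m=0$, problem (7) is to minimize $\int\operatorname{tr}(X\Sigma^{-1}X')dt$ subject to $\dot\Sigma=X+X'$. Its value is $W_2(\rho_0,\rho_f)^2/t_f$ [1], so (8) reduces to (1). For $m>0$, every protocol is also a protocol for the fully actuated system, so (8) is at least the right side of (1). If the terminal state is left free, (i) and (ii) show that the least work is the infimum of (8) over $\Sigma_f\succ0$. This is again a convex problem.

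## IV. Second law of thermodynamics and smoothing

Fix a protocol. At each time $t$, let $\nu\sim\mathcal N(0,\Omega(t))$ be independent of $(q,y)$, and introduce the fictitious observation
$$\eta=\Omega y+\nu.$$
Even when $\Omega$ is singular, the law $\mathcal N(\Omega y,\Omega)$ has density $e^{\eta'y-y'\Omega y/2}$ with respect to $\mathcal N(0,\Omega)$. Therefore $(q,\eta)$ has density
$$\psi(t,q,\eta)=\int\rho_t(q,y)\,e^{\eta'y-y'\Omega y/2}\,dy$$
with respect to $dq\otimes\mathcal N(0,\Omega)$. Define
$$p=\nabla_\eta\log\psi=\mathbb E[y\mid q,\eta],\qquad s=-\nabla_q\log\psi,\qquad e=y-p.$$
With $F=-\nabla_qU$, and $\bar C$ the matrix $C$ padded by $k$ zero rows, put
$$u=F+Ts+\tfrac12\bar Cp.$$
When $m=0$, this is the usual current velocity.

**Theorem 5.** *For every protocol,*
$$\mathbb W=\Big[\mathbb EU-Th(q)\Big]_{0^-}^{t_f^+}+c_0+\int_0^{t_f}\Big(\mathbb E|u|^2-\tfrac14\mathbb E|Cy|^2\Big)dt. \tag{11}$$
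*Moreover, $\tilde P=\mathbb E[ee']$ satisfies*
$$\dot{\tilde P}=-K_\Omega\tilde P-\tilde PK_\Omega+2TI+\tfrac2T\mathbb E\big[(\nabla_\eta u)'\nabla_\eta u\big], \tag{12}$$
*where $\nabla_\eta u$ is the Jacobian matrix.*

*Proof.* Each derivative of $\log\psi$ in $(q,\eta)$ is a polynomial in conditional expectations of the variables $y^\beta\partial^\alpha\rho_t/\rho_t$. The Fokker–Planck equation gives a similar representation, with coefficients of polynomial growth, after one time derivative. By Lemma 1 all these functions have finite moments, uniformly in $t$. So does $\log\psi$, since $\psi\le ce^{c|\eta|^2}$ and $\mathbb E[\psi^{-1}e^{-|q|^2}]=\int e^{-|q|^2}dq$. Smooth cutoffs therefore justify the integrations by parts below.

Let $S=\nabla_\eta p$ and $g=\nabla_qp$. For the scalar functions $f(q,\eta)$ that occur,
$$\mathbb E[ef]=0,\quad\mathbb E[ee'\mid q,\eta]=S,\quad\mathbb E[\nabla_qf]=\mathbb E[fs],\quad\mathbb E[\nu f]=\Omega\,\mathbb E[\nabla_\eta f]. \tag{13}$$
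For functions of $(t,q,y,\nu)$ we have $\frac d{dt}\mathbb Ef=\mathbb E\mathcal Af$ on each piece, where
$$\mathcal A=\partial_t+\mathcal L+\tfrac12\operatorname{tr}(\dot\Omega\nabla_\nu^2)$$
and $\mathcal L$ is the generator of (3). The law of $(q,y)$ is continuous at the jumps of $U$.

Regard $e=y-p(t,q,\Omega y+\nu)$ as such a function. Up to a function of $(t,q,\eta)$,
$$\mathcal Ae=-\big(S\dot\Omega+g\bar C+(I-S\Omega)K\big)y.$$
By (13),
$$\dot{\tilde P}=\mathbb E\Big[-\operatorname{sy}\big((S\dot\Omega+g\bar C+(I-S\Omega)K)S\big)+2Tgg'+2T(I-S\Omega)(I-\Omega S)+S\dot\Omega S\Big].$$
By (5), the terms quadratic in $S$ add up to $SC'CS/(2T)$. Since $\nabla_\eta u=\frac12\bar CS-Tg'$, this is (12).

For (11), put $\mathcal I=\mathbb E[\frac12y'\Omega y-\log\psi]$. This equals $h(q)$ plus the conditional mutual information of $y$ and $\eta$ given $q$. Thus $\mathcal I=h(q)$ at time $t_f$, while $\mathcal I=h(q)+\frac12\log\det(I+\Pi_0\Omega(0))$ at time $0$.

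Applying $\mathcal A$ to $\log\psi$ gives
$$\partial_t\log\psi+p'\dot\Omega y-s'(F+\bar Cy)-T\nabla_q\!\cdot s+p'\Omega(C'x-Ky)+\operatorname{tr}\big((T\Omega^2+\tfrac12\dot\Omega)S\big).$$
The first term has expectation $-\frac12\mathbb E[y'\dot\Omega y]$. Using (5) and (13), we obtain
$$\tfrac d{dt}\mathbb E\log\psi=\mathbb E\Big[-s'(F+\bar Cp+Ts)-\tfrac1{4T}|Cp|^2+x'C\Omega y+T|\Omega y|^2\Big].$$
Itô's formula gives
$$\tfrac d{dt}\mathbb E\big[\tfrac12y'\Omega y\big]=\mathbb E\Big[-\tfrac1{4T}|Cy|^2+x'C\Omega y+T|\Omega y|^2\Big]+T\operatorname{tr}\Omega,$$
$$\mathbb E\,\partial_tU-\tfrac d{dt}\mathbb EU=\mathbb E\big[F'(F+\bar Cp+Ts)\big].$$
Combining these three identities,
$$\mathbb E\,\partial_tU-\tfrac d{dt}(\mathbb EU-T\mathcal I)=\mathbb E|u|^2-\tfrac14\mathbb E|Cy|^2+T^2\operatorname{tr}\Omega.$$
A jump of $U$ changes the work and $\mathbb EU$ by the same amount. Integration gives (11). $\square$

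*Proof of Theorem 3(i).* Let $u_x$ be the $x$-component of $u$, and set
$$V=\mathbb E[u_xu_x'],\qquad Z=\mathbb E[u_xz'],\qquad G=\mathbb E[\nabla_\eta u_x].$$
Substituting $F_x=u_x-Ts_x-\frac12Cp$ and using (13),
$$\mathbb E[(F_x+Cy)z']=Z+GB_y'+\tfrac12CB_y'\Sigma-TB_x'. \tag{14}$$
With Itô's formula for $zz'$, this gives (9b).

Let $P$ solve (9c). Since $\tilde P(0)=P(0)$, equation (12) and Jensen's inequality give $\tilde P\succeq P$. By (13), the second moment matrix of the vector $(u_x,\ (x,p),\ \nu+\Omega e)$ is the matrix in (9d), with $\tilde P$ in place of $P$. Here we use that $\nu+\Omega e=\eta-\Omega p$ is orthogonal to $e$. By monotonicity, (9d) holds for $P$.

We have found a feasible point of (9) ending at $\Sigma(t_f)$. Since $|u|\ge|u_x|$, the last two terms of (11) are at least $\mathbb J(\Sigma_0,\Sigma(t_f))$.

It remains to bound the bracket in (11). At time $t_f$ we have $h(q)\le h(x)+h(a)$. The Gaussian law maximizes $h(x)$ for given second moments, and the initial law of $a$ minimizes $\frac\kappa2\mathbb E|a|^2-Th(a)$. Hence the bracket is at least $\mathbb G(Q_f,\Sigma(t_f))-\mathbb G(Q_0,\Sigma_0)$. $\square$

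Convergence in $W_2$ implies convergence of second moments. Thus (i) and (iii) prove the inequality "$\ge$" in (8).

## V. Attaining the bound

Assume that $\mathbb J=\mathbb J(\Sigma_0,\Sigma_f)$ is finite. We first construct a linear controller with an ideal memory. We then implement the memory with Brownian particles that can be clamped, and finally replace the clamps by potentials.

### A. An ideal controller

Take a minimizer of (7) and a small $\delta>0$. Add $\delta e^{At}e^{A't}$ to $\Sigma$. This preserves (7b)–(7d), does not increase the cost, and makes $\hat\Sigma\succ0$. Now approximate $X$ and $D$ in $L^2$ by smooth functions and put $Y=X\hat\Sigma^{-1}X'$. The solutions of (7b) and (7c) converge uniformly.

We thus obtain smooth data satisfying (7b)–(7d), with $\hat\Sigma\succ0$, $\Sigma(0)=\Sigma_0+\delta I$ and $\Pi(0)=\Pi_0$. As $\delta\to0$, the function $\Sigma$ stays bounded, $\Sigma(t_f)\to\Sigma_f$, and the cost is at most $\mathbb J+o(1)$.

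Define
$$g=\tfrac1T\big(\tfrac12\Pi C'-D'\big),\qquad M=\begin{bmatrix}I\\g\end{bmatrix},\qquad L=\begin{bmatrix}-g&I\end{bmatrix},\qquad R=\hat\Sigma-\epsilon MM',$$
with $\epsilon>0$ so small that $R\succ0$. The memory is a vector $a=(a_x,a_y)\in\mathbb R^n$, and we write $\chi=x-a_x$. The force on $x$ and the memory dynamics are
$$F=\Phi a-\tfrac T\epsilon\chi,\qquad\dot a=\Xi_1a+\Xi_2\chi,\qquad\Phi=\big(X-\tfrac12CB_y'\hat\Sigma\big)R^{-1}. \tag{15}$$

We choose $\Xi_1,\Xi_2$ so that the closed loop preserves the following *nominal law*:
$$z=a+r,\qquad r=M\chi+B_ye,$$
where $a,\chi,e$ are independent centered Gaussian vectors with covariances $R,\epsilon I,\Pi$. It suffices to check the Lyapunov equation for $\mathbb E[zz']$, $\mathbb E[rr']$ and $\mathbb E[ra']$. Let $b$ denote the drift of $z$, and take expectations under the nominal law.

First, $\mathbb E[Fz']=\Phi R-TM'$. This gives (14) with $X+DB_y'$ in place of $Z+GB_y'$, so the equation for $\mathbb E[zz']$ is (7b).

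Second, the equation for $\mathbb E[rr']$ reads
$$\epsilon\operatorname{sy}(\Xi_2M')=\mathcal D:=\operatorname{sy}\big(\mathbb E[br']\big)+2TI-\tfrac d{dt}\big(\epsilon MM'+B_y\Pi B_y'\big).$$
Since $LM=0$ and $Lr=e$, equation (7c) gives
$$L\mathcal DL'=-\operatorname{sy}\big((K+gC)\Pi\big)+2T(I+gg')-\dot\Pi=0.$$
As $I=MB_x'+B_yL$, the matrix $\Xi_2=\epsilon^{-1}(\frac12MB_x'+B_yL)\mathcal DB_x$ is a solution.

Third, $\mathbb E[ra']=0$ is preserved if $\Xi_1=(\mathbb E[ba']+\epsilon M\Xi_2')R^{-1}$.

For any nondegenerate centered Gaussian initial law of $(z,a)$, define the cost of (15) by
$$\mathcal C=\int_0^{t_f}\mathbb E[\phi'(\phi+Cy)]\,dt,\qquad\phi=F+Ts,$$
where now $s$ is minus the $x$-gradient of the log density of $(x,a)$. Under the nominal law, $\phi=\Phi a$. Completing the square shows that $\mathcal C$ tends to the cost in (7a) as $\epsilon\to0$. We fix $\epsilon$ so that the nominal cost is at most $\mathbb J+o(1)$ as $\delta\to0$.

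### B. The initial law

The nominal initial law is not available to us. Instead we start with $z\sim\rho_0$ and draw $a$ from its nominal conditional law given $x$, conditionally independently of $y$. We must show that this changes the cost little, although the gains in (15) may be large.

Given $(x,a)$, the vector $y$ has covariance $\Pi_0$ under both laws. Its conditional means are $L_0x$ and $\hat y=a_y+g\chi$ respectively, where $L_0=\Sigma_{0,yx}\Sigma_{0,xx}^{-1}$. The nominal covariance of $(x,\hat y)$ is $\Sigma_0-B_y\Pi_0B_y'+\delta I$, so $\mathbb E|\hat y-L_0x|^2=O(\delta)$ under either law. By the chain rule, the relative entropy of the true law with respect to the nominal one is $O(\delta)$, uniformly in the other choices.

Let $\mathsf S$ be the nominal initial covariance of $(z,a)$. It follows that the true one has the form $\mathsf S+\lambda\mathsf D$, with
$$-\tfrac12\mathsf S\preceq\mathsf D\preceq\tfrac12\mathsf S,\qquad 0\le\lambda=O(\sqrt\delta).$$
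For $|\mu|\le1$, let $\mathcal C(\mu)$ be the cost starting from $\mathsf S+\mu\mathsf D$. By linearity, the covariance at every time lies between $1-|\mu|/2$ and $1+|\mu|/2$ times the nominal one.

The identities
$$\mathbb E[F's]=\nabla_x\!\cdot F,\qquad\tfrac d{dt}h(x,a)=\mathbb E[s'(\phi+Cy)]+\nabla_a\!\cdot\dot a$$
show that $\mathcal C(\mu)$ is an affine function of $\mu$ plus $T[h(x,a)]_0^{t_f}$. Therefore
$$|\mathcal C(\mu)-\mathcal C(0)-\alpha\mu|\le c|\mu|$$
for some $\alpha$, with $c$ independent of $\delta$. Enlarging $c$, we also have $\mathcal C(-1)\ge-\frac14\int\mathbb E|Cy|^2dt\ge-c$. Hence $\alpha\le\mathcal C(0)+2c$, and
$$\mathcal C(\lambda)\le\mathcal C(0)+\lambda(\mathcal C(0)+3c)\le\mathbb J+o(1).$$
The terminal covariance of $z$ still tends to $\Sigma_f$. From now on, $\delta$ and the controller (15) are fixed.

### C. A Brownian memory

A *clamped protocol* has a potential quadratic in $q$, and on each piece it may hold some coordinates of $q$ fixed. Its work is defined as before.

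We use two auxiliary registers in $\mathbb R^n$. We measure them in units of length $\mu^{-1/2}$, so that they have mobility $\mu$, and take $\kappa=T\mu$. Both then start *blank*, that is, standard Gaussian and independent of everything else. Write $\mathcal F=\mathbb EU-Th(q)$. The work of a jump of $U$ equals the change in $\mathcal F$.

The basic operation changes one register $c$ while all other actuated coordinates, denoted $o$, are clamped. Let $\pi_\lambda(c\mid o)$, $0\le\lambda\le1$, be a smooth path of nondegenerate linear Gaussian kernels that starts at the current conditional law of $c$ given $o$. Apply the potential $U=-T\log\pi_{t/\theta}(c\mid o)$ for a time $\theta$.

Let $\theta\to0$ and $\mu\theta\to\infty$. Then $y$ moves by $O(\sqrt\theta)$ in $L^2$. In the time variable $\lambda=t/\theta$, the register solves a stable linear equation whose relaxation rate is of order $\mu\theta$. So for each $\lambda>0$ the covariance converges, boundedly, to that of the law in which $(o,y)$ is unchanged and $c\sim\pi_\lambda(\cdot\mid o)$ conditionally independently of $y$. The work tends to
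$$-T\int_0^1\mathbb E\,\partial_\lambda\log\pi_\lambda\,d\lambda=0.$$
In the limit, $\mathcal F=-Th(o)$ at both ends. Thus we can resample a register from any such kernel, instantaneously in the limit, for a work equal to the change in $\mathcal F$.

Now divide $[0,t_f]$ into steps of length $\tau$, and proceed as follows.

1. At time $0$, write into one register the initial memory $a$ of Section V-B.
2. During each step, clamp both registers and apply $U=\frac T{2\epsilon}|x-a_x|^2-x'\Phi(t)a$. This produces the force (15).
3. At the end of each step, write $a+\tau(\Xi_1a+\Xi_2\chi)+\tau\zeta$ into the blank register, with $\zeta$ an independent standard Gaussian vector. Then blank the old register and exchange the roles of the two.
4. At time $t_f$, blank both registers and switch to the terminal potential.

During a step, integration by parts gives
$$\mathbb E\,\partial_tU-\dot{\mathcal F}=\mathbb E[\phi'(\phi+Cy)].$$
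In the limit of instantaneous operations, the total work is therefore the change in $\mathcal F$ plus the integral of this quantity. Since the registers begin and end blank, the change in $\mathcal F$ is the change in $\mathbb G$.

The covariance of $(z,a)$ follows a consistent one-step scheme for the Lyapunov equation of (15). As $\tau\to0$ it converges uniformly to the positive definite solution of that equation, so the integral tends to the cost of Section V-B.

For fixed $\tau$ there are finitely many operations. Give each a duration $\theta$, taken from the adjacent steps, and use the potentials computed for the instantaneous limit. The work and terminal covariance converge to their limiting values as $\theta\to0$ and $\mu\theta\to\infty$. Hence clamped protocols approach the right side of (8).

### D. Removing the clamps

We return to the original units, in which all mobilities are one.

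**Lemma 6.** *Consider one piece $[t_0,t_1]$ of a clamped protocol, and an initial state with finite moments of all orders. For every $\varepsilon>0$ there is a smooth periodic function $\mathcal V\ge0$ with the following property. If the clamps are released and $\sum_i\mathcal V(q_i)$, summed over the formerly clamped coordinates, is added to $U$, then for each of these coordinates*
$$\mathbb E\,\mathcal V(q_i(t_0))\le\varepsilon,\qquad\mathbb E\sup_{t_0\le t\le t_1}|q_i(t)-q_i(t_0)|^2\le\varepsilon.$$

*Proof.* Fix a period $\ell$. Let $\mathcal V_j$ have one smooth bump per period, of height $j$ and width $j^{-2}$. Its averages over a period satisfy
$$\langle\mathcal V_j\rangle\to0,\qquad\langle e^{\mathcal V_j/T}\rangle\to\infty,\qquad\langle e^{-\mathcal V_j/T}\rangle\to1.$$
By averaging over translations, we can translate $\mathcal V_j$ so that $\sum_i\mathbb E\,\mathcal V_j(q_i(t_0))\to0$.

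The drift of $q_i$ is $f_i-\partial\mathcal V_j(q_i)$, where $f_i$ is linear in the state. Choose a smooth $\varphi$ such that $\varphi(\xi)-\xi$ is $\ell$-periodic and $\partial\varphi=0$ on the bumps. For large $j$, translates of a single function will do. The drift of $\varphi(q_i)$ is $f_i\,\partial\varphi+T\partial^2\varphi$, which does not involve $\mathcal V_j$. Gronwall's inequality then bounds the fourth moment of the supremum of the state, uniformly in $j$.

Condition on the initial state, write $\xi_0=q_i(t_0)$, and fix $N>0$. Define $\omega=0$ on $(-\infty,\xi_0]$ and, for $\xi>\xi_0$,
$$\partial\omega(\xi)=\frac1T\int_{\xi_0}^\xi e^{(\mathcal V_j(\xi)-\mathcal V_j(v)-N(\xi-v))/T}\,dv.$$
Then $\omega$ is nondecreasing, $C^1$ and piecewise $C^2$, and $T\partial^2\omega+(N-\partial\mathcal V_j)\partial\omega=1$ on $(\xi_0,\infty)$. So $\omega(q_i)$ has drift at most $1$ as long as $|f_i|\le N$.

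The probability that $q_i$ reaches $\xi_0+2\ell$ before $|f_i|$ exceeds $N$ is therefore at most $t_f/\omega(\xi_0+2\ell)$. Moreover,
$$\omega(\xi_0+2\ell)\ge T^{-1}\ell^2e^{-2N\ell/T}\langle e^{\mathcal V_j/T}\rangle\langle e^{-\mathcal V_j/T}\rangle\to\infty.$$
The same argument applies to $\xi_0-2\ell$. Let $j\to\infty$ and then $N\to\infty$, using the fourth moment bound. This gives $\limsup_j\mathbb E\sup_t|q_i-\xi_0|^2\le4\ell^2$, and $\ell$ was arbitrary. $\square$

*Proof of Theorem 3(ii).* Apply Lemma 6 successively on the pieces of a clamped protocol, raising the barriers at the start of each piece and removing them at its end. The result is a protocol in the sense of Section II.

Drive both protocols with the same noise. By Gronwall's inequality their states are arbitrarily close in $L^2$, uniformly in time. Raising the barriers costs arbitrarily little work, and removing them costs nonpositive work. The rest of the work consists of expectations of fixed quadratic functions, so it is close to that of the clamped protocol. Together with Section V-C, this proves "$\le$" in (8) and the assertions about the protocols. $\square$

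## VI. Explicit bounds and examples

A control Riccati equation and a filter Riccati equation, solved independently, give explicit bounds on $\mathbb J$. Let $\Lambda$ and $\Pi_-$ be symmetric solutions on $[0,t_f]$ of
$$\dot\Lambda+\Lambda A+A'\Lambda+\Lambda B_xB_x'\Lambda+\tfrac14B_yC'CB_y'=0,\qquad\dot\Pi_-=\operatorname{Ric}(\Pi_-),$$
with $\Pi_-(0)\prec\Pi_0$. Neither is required to be positive. Put $\Lambda_x=B_x'\Lambda$ and
$$\varkappa=\operatorname{tr}(\Lambda_{xy}\Pi_-\Lambda_{yx})-\tfrac14\operatorname{tr}(C\Pi_-C')-T\operatorname{tr}K-2T\operatorname{tr}\Lambda_{yy}.$$

**Theorem 7.** *If $\mathbb J$ is finite, then $\Pi_f\succ\Pi_-(t_f)$ and*
$$\mathbb J\ge\operatorname{tr}\big(\Lambda(t_f)\Sigma_f-\Lambda(0)\Sigma_0\big)-\frac T2\log\frac{\det(\Pi_f-\Pi_-(t_f))}{\det(\Pi_0-\Pi_-(0))}+\int_0^{t_f}\varkappa\,dt.$$
*Suppose that a feasible point of (7) satisfies $\Pi(t_f)=\Pi_f$ and*
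$$X=\Lambda_x\hat\Sigma,\qquad Y=\Lambda_x\hat\Sigma\Lambda_x',\qquad D=\Lambda_{xy}(\Pi-\Pi_-). \tag{16}$$
*Then it is optimal, and equality holds.*

*Proof.* For any feasible point, $N=\Pi-\Pi_-$ satisfies
$$\dot N=-\operatorname{sy}\Big(\big(K+\tfrac1{4T}(\Pi+\Pi_-)C'C\big)N\Big)+\tfrac2TD'D,$$
so $N\succ0$. By this equation and (7b), the integrand of (7a) equals
$$\begin{aligned}&\tfrac d{dt}\Big(\operatorname{tr}(\Lambda\Sigma)-\tfrac T2\log\det N\Big)+\varkappa+\operatorname{tr}\big(Y-2\Lambda_xX'+\Lambda_x\hat\Sigma\Lambda_x'\big)\\&\quad+\operatorname{tr}\big((D-\Lambda_{xy}N)N^{-1}(D-\Lambda_{xy}N)'\big).\end{aligned}$$
The last two terms are nonnegative, and they vanish under (16). Finally, $\hat\Sigma(t_f)\succeq0$ implies $\Pi(t_f)\preceq\Pi_f$. $\square$

### A. Case study I: A trap in a viscoelastic bath

Let $d=1$ and $K\succ0$, and let $(K,C')$ be controllable. For $m=1$ this is, up to scaling, the bead-and-bath model of [11]. Take $Q_i>CK^{-1}C'$, and let $\rho_0,\rho_f$ be the corresponding Gibbs states. Their $x$-variances are $\sigma_i^2=T/(Q_i-CK^{-1}C')$.

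**Theorem 8.** *Under these assumptions,*
$$\lim_{t_f\to0}t_f^{2m+1}\big(\mathbb W_{\min}-\Delta\mathbb F\big)=(2m+1)\left(\frac{(2m)!}{m!\,\det K}\right)^2(\sigma_f-\sigma_0)^2.$$

For $m\ge1$ and $\sigma_0\neq\sigma_f$, the dissipation therefore exceeds the Wasserstein term in (1) by a factor of order $t_f^{-2m}$.

*Proof.* By (8), it suffices to prove the limit for $\mathbb J$. Put
$$A_0=\begin{bmatrix}0&0\\C'&-K\end{bmatrix},\qquad\iota=\begin{bmatrix}1\\K^{-1}C'\end{bmatrix}.$$
Then $\ker A_0$ is spanned by $\iota$, and $\Pi_0=\Pi_f=TK^{-1}$. Also $\Sigma_i-B_y\Pi_iB_y'=\sigma_i^2\iota\iota'$.

*The deterministic cost.* Let $\mathsf c$ be the least value of $\int v^2dt$ that steers $\dot\zeta=A_0\zeta+B_xv$ from $0$ to $\iota$. In terms of the controllability Gramian,
$$\mathsf c^{-1}=\min\Big\{\int_0^{t_f}f^2dt:\ f(t)=\lambda'e^{A_0t}B_x,\ \lambda'\iota=1\Big\}.$$
Its asymptotics follow by the usual scaling argument (cf. [20]). With $\pi(\xi)=\det(\xi I+K)$, the Cayley–Hamilton theorem gives $\pi(A_0)B_x=(\det K)\iota$. So the constraint reads $(\pi(d/dt)f)(0)=\det K$.

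By controllability, we may parametrize $\lambda$ by $\alpha\in\mathbb R^{m+1}$, where $f^{(j)}(0)=t_f^{m-j}\alpha_j$. For $0\le\xi\le1$,
$$f(t_f\xi)=t_f^m\Big(\sum_{j=0}^m\alpha_j\xi^j/j!+O(t_f|\alpha|)\Big),$$
and the constraint becomes $\alpha_m+O(t_f|\alpha|)=\det K$. The least squared $L^2[0,1]$ norm of a monic polynomial of degree $m$ is $(2m+1)^{-1}\binom{2m}m^{-2}$. Hence
$$t_f^{2m+1}\mathsf c\to(2m+1)\Big(\frac{(2m)!}{m!\det K}\Big)^2,$$
and the minimizer $\lambda_*$ stays bounded.

*Reduction to this cost.* For a feasible point of (7), let $(u,\hat z)$ be Gaussian with the covariance in (7d), and put $v=u+\frac12C\hat z_y$. The integrand of (7a) is $\mathbb E[v^2-vC\hat z_y]$, and
$$\dot{\hat\Sigma}=\operatorname{sy}\big(\mathbb E[(A_0\hat z+B_xv)\hat z']\big)+\mathcal S,\qquad\mathcal S=\begin{bmatrix}0&D+\frac12C\Pi\\D'+\frac12\Pi C'&\frac1{2T}\Pi C'C\Pi-\frac2TD'D\end{bmatrix}.$$

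We have $\Omega=O(t_f)$, $P(0)=\Pi_0+O(t_f)$ and $P(t_f)\preceq\Pi_0$. Thus (9c) gives $\int|G|^2dt=O(t_f)$ and $P=\Pi_0+O(t_f)$. By (10), $\int\|\mathcal S\|dt=O(t_f)$, uniformly over feasible points.

Write $\mathsf v^2=\int\mathbb Ev^2dt$. Gronwall's inequality gives $\operatorname{tr}\hat\Sigma\le c(1+t_f\mathsf v^2)$. Consequently the cost equals $(1+O(t_f))\mathsf v^2+O(1)$.

*Upper bound.* Take $\Pi\equiv\Pi_0$ and $D=-\frac12C\Pi_0$. Then (7c) holds and $\mathcal S=0$. Let $\hat z$ be a standard Gaussian scalar times the minimum energy path from $\sigma_0\iota$ to $\sigma_f\iota$. This is feasible, with $\mathsf v^2=\mathsf c(\sigma_f-\sigma_0)^2$.

*Lower bound.* Put $\lambda(t)=e^{A_0'(t_f-t)}\lambda_*$, so that $\lambda'\iota\equiv1$. The function $\gamma=(\lambda'\hat\Sigma\lambda+t_f)^{1/2}$ satisfies
$$|\dot\gamma|\le|B_x'\lambda|\,(\mathbb Ev^2)^{1/2}+c\,t_f^{-1/2}\|\mathcal S\|.$$
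Integrating gives $|\sigma_f-\sigma_0|\le\mathsf v\,\mathsf c^{-1/2}+O(\sqrt{t_f})$. The two bounds prove the theorem. $\square$

### B. Case study II: Changing a correlation

Let $d=m=1$ and $C=K=0$, so that $y$ is a free Brownian particle. For $b>0$ and $|r|<1$, take positive definite covariances
$$\Sigma_0=\begin{bmatrix}\sigma_0^2&\sigma_0b\\\sigma_0b&v_0\end{bmatrix},\qquad\Sigma_f=\begin{bmatrix}\sigma_f^2&r\sigma_fb\\r\sigma_fb&v_0+2Tt_f\end{bmatrix},$$
with $\sigma_0,\sigma_f>0$. Put $\vartheta=Tt_f/(2\sigma_0\sigma_f)$.

**Theorem 9.** *In this case,*
$$\mathbb J=\frac{(\sigma_f-\sigma_0)^2}{t_f}+T\max_{\lambda\ge1}\Big\{\frac{(1-r)(\lambda-1)}{\vartheta(\lambda+r)}-\log\lambda\Big\}.$$
*The second term vanishes if and only if $r\ge r_*:=(1-\vartheta)/(1+\vartheta)$.*

*Proof.* The derivative of the expression in braces has the sign of $(1-r^2)\lambda-\vartheta(\lambda+r)^2$. The roots of this quadratic have product $r^2<1$. Hence the maximum is at $\lambda=1$ if $r\ge r_*$, and at the root $\lambda>1$ if $r<r_*$.

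Suppose that $r<r_*$, and let $\lambda$ be this root. Put $\beta=(\lambda^2-1)/(\lambda^2-r^2)$ and $\gamma=b/\sqrt\beta$. Let $(f_1,f_2)$ move linearly in time from $\sigma_0(\sqrt\beta,\sqrt{1-\beta})$ to $\sigma_f(r\sqrt\beta,\lambda\sqrt{1-\beta})$. The Wronskian $\omega=\dot f_1f_2-f_1\dot f_2$ is constant, and $\xi=f_1/f_2$ is monotone with $\dot\xi=\omega/f_2^2$. The choices
$$\Lambda_{xx}=\frac{\dot f_2}{f_2},\qquad\Lambda_{xy}=\frac\omega{\gamma f_2},\qquad\dot\Lambda_{yy}=-\Lambda_{xy}^2,\qquad\Pi_-=v_0+2Tt-\gamma^2$$
solve the two Riccati equations. Under (16), with $N=\Pi-\Pi_-$, equations (7b) and (7c) give
$$\Sigma-\Pi_-B_yB_y'=\begin{bmatrix}f_1^2+f_2^2&\gamma f_1\\\gamma f_1&\gamma^2\end{bmatrix},\qquad\frac d{dt}\frac{\gamma^2}N=-\frac{2\omega}T\dot\xi.$$
In particular $\Sigma(t_f)=\Sigma_f$.

The condition $\hat\Sigma\succeq0$ is $\gamma^2/N\ge1+\xi^2$, and equality holds at $t=0$. The equation for $\lambda$ says exactly that $-2\omega/T=\xi(0)+\xi(t_f)$. So $\gamma^2/N$, as a function of $\xi$, is the chord of the parabola $1+\xi^2$ between $\xi(0)$ and $\xi(t_f)$. The point is therefore feasible with $\Pi(t_f)=\Pi_f$, and it is optimal by Theorem 7. Its cost is
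$$\int_0^{t_f}\big(\dot f_1^2+\dot f_2^2-\Lambda_{xy}^2N\big)dt=\frac1{t_f}\Big(\sigma_0^2+\sigma_f^2-2\sigma_0\sigma_f\frac{r\lambda+1}{\lambda+r}\Big)-T\log\lambda,$$
as claimed.

For every $r$, the $xx$ entry of (7b), together with (7d), gives $\mathbb J\ge(\sigma_f-\sigma_0)^2/t_f$. Equality holds at $r=1$, by taking $D=0$ and dilating $x$ linearly in time. It holds at $r=r_*$ by lower semicontinuity, and between these values by convexity. $\square$

**Remark 10.** This example shows that auxiliary coordinates are needed in general. If $k=0$, then for each noise path $x(t_f)$ is an increasing function of $x(0)$. Hence
$$\mathbb E[x(t_f)y(t_f)]=\frac b{\sigma_0}\,\mathbb E[x(t_f)x(0)]\ge0,$$
and no state with $r<0$ can be approached. Theorem 9 gives a finite cost for all such states.

## VII. Conclusion

We determined the minimum work for finite-time transitions between zero-mean Gaussian states of an overdamped system whose unactuated part has a quadratic energy. The Wasserstein term of the fully actuated theory is replaced by a convex problem that couples transport with estimation. The minimum is an infimum over potentials that may use auxiliary particles and sharp barriers, and we do not claim that a single protocol attains it. Without auxiliary particles, our formula is a lower bound. The exact value in that class remains open, as does the case of non-Gaussian endpoints.
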